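\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\operatorname{min-cut}}
\begin{document}
\title{A Short Proof of the Single Source Two Terminal Network Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source in a noiseless directed network holds three independent
messages: one for each of two terminals and one for both. It is known
that the cut-set bounds give the capacity region, and that the private
messages can be routed while only the common message is coded. We give
a short proof of this theorem from Menger's theorem and the multicast
theorem. Once all edges not needed for the cut conditions are deleted,
the private routes can be read off from two flows. No path has to be
re-routed.
\end{abstract}

\section{Introduction}
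Ahlswede {\it et al.} \cite{al} proved that, when nodes are allowed to
code, a source can multicast at any rate that it could deliver to each
terminal separately. Linear codes suffice for this, as shown by Li
{\it et al.} \cite{lc}, and constructions were given by Koetter and
M\'edard \cite{km} and by Jaggi {\it et al.} \cite{jaggi}.

Matters are less simple when the terminals want different data. Linear
codes can then fall short \cite{dfz}, and the cut-set bounds can be
loose even with one source and three terminals \cite{salimi}. With one
source and two terminals, however, these bounds are tight. This was
found independently by Erez and Feder \cite{erez}, Ngai and Yeung
\cite{ngai}, and Ramamoorthy and Wesel \cite{rw}.\footnote{The texts of
\cite{erez} and \cite{ngai} were not available to us. We follow
\cite{rw} and \cite{salimi} for the attribution, and our detailed
comparison is with \cite{rw}.} The theorem of \cite{rw} also describes
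the structure of a solution: the network splits into routing paths for
the private messages and a multicast network for the common one. Such
a splitting has since been used in secure network coding \cite{acf}.

Here we give a short proof of that theorem, including the splitting.
The proof in \cite{rw} adds four nodes to the graph, estimates five
minimum cuts, and then runs an iterative path re-routing algorithm once
for each terminal. The termination of the algorithm is proved in
\cite{rjce}. We keep one ingredient of that proof, namely the two flows
that deliver the full demand of one terminal together with the private
demand of the other. Our observation is that in an edge-minimal network
these two flows already share the required private paths. Two set
inclusions then replace the algorithm, its termination proof, and the
need to reconcile its two runs. Passing to an edge-minimal network is
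itself a familiar device, used for example by Lov\'asz \cite{lovasz}
for rooted connectivity and by Fragouli and Soljanin \cite{fs} for
multicast codes.

\section{Problem Formulation}
We use the model of \cite{rw}. The network is a finite directed graph
$G=(V,E)$ with noiseless edges of unit capacity and three distinct nodes
$S$, $T_1$ and $T_2$. Parallel edges, cycles and edges leaving the
terminals are allowed. The source $S$ observes independent processes
$X_0,X_1,X_2$ with entropy rates $H_0,H_1,H_2$, and terminal $T_i$ must
recover $X_0$ and $X_i$. We write $\mc(S,T_i)$ for the least number of
edges entering a set $U\subseteq V\setminus\{S\}$ that contains $T_i$.
In $\mc(S,(T_1,T_2))$ the set must contain both terminals.

As in \cite{rw}, we take the rates to be nonnegative integers. Real
rates follow in the usual limiting sense. Indeed, grouping $n$ time
units replaces each edge by $n$ parallel edges, and if the $H_i$ satisfy
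the inequalities of Theorem~\ref{thm:main} in $G$, then the integers
$\lfloor nH_i\rfloor$ satisfy them in the new graph. The converse does
not use integrality.

We rely on two classical results, both also used in \cite{rw}.
\begin{itemize}
\item {\it Menger's theorem} \cite{vlw}. If every node set that contains
a node $Z$ but not $S$ is entered by at least $k$ edges, then there are
$k$ edge-disjoint directed paths from $S$ to $Z$.
\item {\it The multicast theorem} \cite{al}. If $\mc(S,T_i)\ge h$ for
$i=1,2$, then network coding can deliver the same message of rate $h$
to both terminals. The code can be taken to be linear \cite{lc,km}. In
a graph with cycles it operates over time and the rate is asymptotic.
\end{itemize}

\section{Results}
We prove Theorem 1 of \cite{rw}, stated here with the routing made
explicit.

\begin{theorem}
\label{thm:main}
{\it In the network of Section II, the demands of both terminals can be
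met if and only if
\begin{align}
\mc(S,T_1) &\ge H_0+H_1, \label{c1}\\
\mc(S,T_2) &\ge H_0+H_2, \label{c2}\\
\mc(S,(T_1,T_2)) &\ge H_0+H_1+H_2. \label{c3}
\end{align}
When these hold, $X_1$ can be routed on $H_1$ paths from $S$ to $T_1$
and $X_2$ on $H_2$ paths from $S$ to $T_2$, all edge-disjoint, while
$X_0$ is multicast by network coding on the remaining edges.}
\end{theorem}

\medskip
Before the proof we recall how flows to two terminals behave. Given
$F\subseteq E$, the {\it excess} of a node is the number of edges of $F$
entering it minus the number leaving it. For integers $a,b\ge0$, call
$F$ an {\it $(a,b)$-flow} if the excess is $a$ at $T_1$, $b$ at $T_2$,
and zero at every node outside $\{S,T_1,T_2\}$. Excess is additive over
disjoint edge sets. Hence if an $(a,b)$-flow $F$ contains an
$(a',b')$-flow $F'$ with $a'\le a$ and $b'\le b$, then $F\setminus F'$
is an $(a-a',b-b')$-flow.

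The next lemma is the two-terminal case of Gale's supply-demand theorem
\cite{gale}. We include the standard derivation from Menger's theorem.

\begin{lemma}
\label{lem:flow}
{\it A set $D\subseteq E$ contains an $(a,b)$-flow if and only if, in
the graph $(V,D)$, the minimum cuts from $S$ to $T_1$, to $T_2$ and to
$(T_1,T_2)$ are at least $a$, $b$ and $a+b$ respectively.}
\end{lemma}

\emph{Proof:} For $U\subseteq V\setminus\{S\}$ put
$d(U)=a\,\mathbf{1}_{T_1\in U}+b\,\mathbf{1}_{T_2\in U}$. The three
bounds say exactly that each such $U$ is entered by at least $d(U)$
edges of $D$. This holds if $D$ contains an $(a,b)$-flow, because the
excesses of that flow sum to $d(U)$ over $U$.

Conversely, add to $(V,D)$ a node $Z$, with $a$ edges $T_1\to Z$ and $b$
edges $T_2\to Z$. The set $U\cup\{Z\}$ is entered by at least $d(U)$ old
edges and exactly $a+b-d(U)$ new ones. Menger's theorem gives $a+b$
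edge-disjoint paths from $S$ to $Z$. They use all the new edges, and
dropping those edges leaves an $(a,b)$-flow. \hfill$\blacksquare$

\medskip
In particular, every $(a,b)$-flow contains an $(a,0)$-flow and a
$(0,b)$-flow. Below, we say that an edge set $D$ satisfies a cut
inequality if the graph $(V,D)$ does.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Assume (\ref{c1})--(\ref{c3}), and let $D\subseteq E$ be minimal under
inclusion among the edge sets satisfying them. By Lemma~\ref{lem:flow},
$D$ contains
\begin{itemize}
\item an $(H_0+H_1,H_2)$-flow $F_1$, which by itself satisfies
(\ref{c1}) and (\ref{c3}), and
\item an $(H_1,H_0+H_2)$-flow $F_2$, which by itself satisfies
(\ref{c2}) and (\ref{c3}).
\end{itemize}

Choose any $(H_1,0)$-flow $P_1\subseteq F_2$. Then $F_2\setminus P_1$ is
a $(0,H_0+H_2)$-flow and so satisfies (\ref{c2}). Thus
$F_1\cup(F_2\setminus P_1)$ satisfies all three inequalities, and by
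minimality it equals $D$. Since $P_1\subseteq D$, this forces
\begin{equation}
P_1\subseteq F_1. \label{i1}
\end{equation}

Now $F_1\setminus P_1$ is an $(H_0,H_2)$-flow. Choose any $(0,H_2)$-flow
$P_2\subseteq F_1\setminus P_1$. Then $F_1\setminus P_2$ is an
$(H_0+H_1,0)$-flow and so satisfies (\ref{c1}). As before, minimality
gives $F_2\cup(F_1\setminus P_2)=D$, which forces
\begin{equation}
P_2\subseteq F_2. \label{i2}
\end{equation}

The sets $P_1$ and $P_2$ are disjoint, so $P=P_1\cup P_2$ is an
$(H_1,H_2)$-flow. By (\ref{i1}) and (\ref{i2}) it lies in both $F_1$ and
$F_2$. Therefore $F_1\setminus P$ is an $(H_0,0)$-flow and
$F_2\setminus P$ is a $(0,H_0)$-flow. In $(V,E\setminus P)$ the minimum
cut to each terminal is thus at least $H_0$, and the multicast theorem
delivers $X_0$ on these edges. Finally, by Lemma~\ref{lem:flow} and
Menger's theorem, $P_i$ contains $H_i$ edge-disjoint paths from $S$ to
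$T_i$ for $i=1,2$. We route $X_i$ on them.

The converse is the usual cut-set bound. Suppose that $k$ edges enter
$U\subseteq V\setminus\{S\}$. In $n$ time units they carry at most $nk$
bits, and these determine everything that the nodes of $U$ learn about
the processes. The processes recovered in $U$ therefore have joint
entropy rate at most $k$ (by Fano's inequality, if a vanishing error
probability is allowed). By independence, $k\ge H_0+H_i$ when $U$
contains $T_i$, and $k\ge H_0+H_1+H_2$ when it contains both terminals.
\hfill$\blacksquare$

\medskip
A small example shows why the proof begins by deleting edges. Let
$H_0=H_1=1$ and $H_2=0$, and take the six edges
\begin{gather*}
S\to u,\quad S\to v,\quad S\to T_2,\\
u\to v,\quad u\to T_1,\quad v\to T_1.
\end{gather*}
Inequalities (\ref{c1})--(\ref{c3}) hold. In the whole graph, the path
$S\to u\to v\to T_1$ together with the edge $S\to T_2$ is a possible
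choice of $F_2$. Routing $X_1$ on that path, however, leaves no way for
$X_0$ to reach $T_1$. The minimal set $D$ consists of all edges except
$u\to v$, so inside $D$ this choice does not arise.

\section{Conclusion}
We gave a short proof that, for one source and two terminals in a
noiseless directed network, the cut-set bounds are achieved by routing
the private messages and coding the common one. The proof is also a
construction. Since adding edges preserves (\ref{c1})--(\ref{c3}), a
minimal set $D$ is found in one pass over $E$, by deleting each edge
whose removal keeps the inequalities true. Four further flow
computations give $F_1$, $F_2$, $P_1$ and $P_2$, and any outcome of
these computations yields valid private routes.

\end{document}
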